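\documentclass{article}
\usepackage[a4paper, total={6.5in,8.6in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Coro}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\bm{1}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\RSS}{\mathrm{RSS}}

\title{Locating the POT Second-order Bias in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
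\maketitle

\begin{abstract}
Estimators of the Peaks-Over-Threshold (POT) second-order parameter $\rho$ evaluate the empirical stable tail dependence function at points where the leading bias function $M$ is assumed not to vanish. This paper studies the cost of finding such a point in a large dimension $d$. We assume that the extremal coefficient and the constant in a third-order bound with parameter $\rho'$ are at most a large constant, and that $\sup|M|$ on the unit cube is at least a small constant. Then $M$ can vanish on all margins of dimension up to order $d^{\gamma}$, and no further, where $\gamma=(\rho+\rho')/(\rho+2\rho')$. This exponent exceeds the exponent $1/2$ of classical approximate inclusion--exclusion. The smallest fixed set that always contains a point with $M\neq0$ has between $\exp(cd^{\gamma})$ and $\exp(Cd^{\gamma}\log d)$ elements. Below the first bound, the penalized estimator of Zou (2022) can be inconsistent for every intermediate sequence. If the point may depend on the data, a sample size of order $d$ is necessary and sufficient for estimating $\rho$ over a compact range.
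\end{abstract}

\section{Introduction}

A bias has to be seen before it can be corrected. In multivariate extremes the bias is a function of $d$ variables, so one also has to decide where to look. Let $\bm X_1,\dots,\bm X_n$ be i.i.d.\ random vectors in $\mathbb R^d$ with continuous marginal distribution functions $F_j$, and put $U_i^{(j)}=1-F_j(X_i^{(j)})$. For $\bx\in[0,\infty)^d$, define
\[
L_t(\bx)=t\,\Prob\big(U_1^{(j)}\le x_j/t\ \text{for some } j\big).
\]
The stable tail dependence function is $L=\lim_{t\to\infty}L_t$. With order statistics $0=U^{(j)}_{0,n}\le U^{(j)}_{1,n}\le\dots\le U^{(j)}_{n,n}$, the estimator of \citet{huang} is
\[
\hL_k(\bx)=\frac1k\,\#\big\{i: U_i^{(j)}\le U^{(j)}_{\lfloor kx_j\rfloor,n}\ \text{for some } j\big\}.
\]
Its asymptotic bias is $L_{n/k}-L$. To compare different dimensions, we state the usual higher-order conditions with an explicit constant. Write $\one=(1,\dots,1)$.

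\begin{Assump}[Third-order bound]\label{as:main}
For given $\rho<0$, $\rho'<0$ and $K\ge1$, the extremal coefficient satisfies $L(\one)\le K$, and there is a function $M$ such that
\[
\big|L_t(\bx)-L(\bx)-t^{\rho}M(\bx)\big|\le Kt^{\rho+\rho'},\qquad t\ge1,\ \bx\in[0,1]^d.
\]
\end{Assump}

\citet{fougeres} and \citet{beirlant} remove the term $t^\rho M$ with the help of an estimate of $\rho$. \citet{zou} obtains this estimate from a penalized regression of $\hL_i(\bx)$ on a power of $i$, averaged over $\bx$ in a finite set $\cX$. The consistency results of that paper (Theorem 2.1 and Corollary 2.1) take as given that $\cX\subset\{M\ne0\}$. Its simulations are bivariate and use nine points on the diagonal. Since $M$ is unknown, it is natural to ask whether a richer set $\cX$, or a search through the low-dimensional margins, makes this hypothesis unnecessary. The existing high-dimensional theory, e.g., \citet{goix} and \citet{bucher}, concerns the stochastic error of $\hL_k$. We are not aware of earlier bounds on where $M$ can vanish.

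We answer the question for biases of substantial size, that is, with $\sup_{[0,1]^d}|M|\ge\mu$. Let $K$ be a large constant and $\mu$ a small one, let $d$ be large, and put
\begin{equation}\label{eq:gamma}
\kappa=1+\frac{\rho}{\rho'},\qquad \gamma=\frac{\kappa}{1+\kappa}=\frac{\rho+\rho'}{\rho+2\rho'}\in\Big(\frac12,1\Big).
\end{equation}
First, some margin of dimension at most $Cd^\gamma$ always has second-order parameter $\rho$, while all margins of dimension $2,\dots,\lfloor cd^\gamma\rfloor$ may have the different parameter $\rho+\rho'$. Second, a fixed set $\cX$ needs more than $\exp(cd^\gamma)$ elements to be sure of containing even one point with $M\neq0$, and $\exp(Cd^\gamma\log d)$ elements suffice. Third, when $\rho$ ranges over a compact interval, a point can be selected from the data if $n\ge Cd$, and no estimator is uniformly accurate if $n\le d/20$. The relation $\rho=\rho'$, which holds in the Student, Pareto, logistic and Archimax examples of \citet[Section 4]{fougeres}, gives $\gamma=2/3$.

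The closest earlier result is the approximate inclusion--exclusion theorem of \citet{linial}, sharpened by \citet{kahn} and \citet{buhrman}. Given $d$ events, the probabilities of all unions of at most $r$ of them determine the probability of the full union up to an error $\exp\{-\Theta(r^2/d)\}$, so the critical order is $\sqrt d$. That theorem would apply to $M$ if the remainder in Assumption \ref{as:main} were zero. With a remainder, $M$ is only approximated, within $Kt^{\rho'}$, by differences of union probabilities with total weight of order $t^{-\rho}$. We show that this replaces $r^2/d$ by $r^{1+\kappa}/d^{\kappa}$, in both the upper and the lower bound.

The proofs borrow several tools. Bounding a generating function by complex analysis follows \citet{borwein}, \citet{polyanskiy} and \citet{de}. The step from margins to arbitrary sets adapts the pattern matrix and block composition methods of \citet{sherstov} and \citet{shi}, with a balanced inner function as in \citet{lee}. The corresponding classical bound, $\exp(c\sqrt d)$ for the approximate rank of set disjointness, goes back to \citet{razborov}. Tail models built from weights on subsets of coordinates appear in \citet{schlather}. Our sample size lower bound is a second moment calculation of the kind used for block models by \citet{mossel}.

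Section \ref{sect:prelim} fixes notation. Sections \ref{sect:margins}, \ref{sect:sets} and \ref{sect:data} treat margins, fixed sets and data-driven points. All proofs are in the Appendix.

\section{Methodology}

\subsection{Preliminaries}\label{sect:prelim}

Write $s=-\rho$, $s'=-\rho'$ and $\|M\|=\sup_{[0,1]^d}|M|$. Let $\cP_d(\rho,\mu)$ be the class of $d$-dimensional copulas that satisfy Assumption \ref{as:main} and have $\|M\|\ge\mu$. For $S\subset\{1,\dots,d\}$, the vector $\bx_S$ agrees with $\bx$ on $S$ and is zero elsewhere. Unless stated otherwise, $c,C,\mu_0$ are positive constants depending only on $(\rho,\rho',K)$, and $K_0$ depends only on $(\rho,\rho')$. The values of $c$ and $C$ may change from line to line.

Since $L_t(a\bx)=aL_{t/a}(\bx)$, the functions $L$ and $M$ extend to $[0,\infty)^d$ and are homogeneous of orders $1$ and $1+s$. Assumption \ref{as:main}, used first at $t=1$, also gives
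\begin{equation}\label{eq:basic}
\|M\|\le C,\qquad \sup_{t\ge1}L_t(\one)\le C.
\end{equation}

\begin{Def}[Regular copula]
A copula satisfying Assumption \ref{as:main} with $M\not\equiv0$ is regular if the following hold. The functions $t^{s+s'}(L_t-L-t^\rho M)$ converge locally uniformly to a continuous function $N$, which is positive at every point with at least two positive coordinates. Each $\partial_jL$ exists and is continuous on $\{x_j>0\}$. The function $M$ is differentiable.
\end{Def}

\begin{Remark}
A regular copula meets all the distributional conditions of \citet{zou}, namely Assumptions 1.1, 1.2 and 2.1--2.3 there, with $\alpha(t)=t^\rho$ and $\beta(t)=t^{\rho'}$. In particular, $N$ is not a multiple of $M$, because their orders of homogeneity differ.
\end{Remark}

\subsection{Low-dimensional margins}\label{sect:margins}

The margin indexed by $S$ has second-order parameter $\rho$ whenever $\bx\mapsto M(\bx_S)$ is not identically zero. The next theorem shows how large $M$ can be when no margin of dimension $r$ has this property.

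\begin{Theo}[Size of a hidden bias]\label{th:margin}
Let $\kappa$ be as in \eqref{eq:gamma}.
\begin{itemize}
\item[(i)] Suppose that Assumption \ref{as:main} holds. Let $1\le r\le d$ and $\bx\in[0,1]^d$. If $|M(\bx_S)|\le e^{-r}$ for all $S$ with $|S|\le r$, then
\[
|M(\bx)|\le C\exp\big(-c\,r^{1+\kappa}/d^{\kappa}\big).
\]
\item[(ii)] Let $K\ge K_0$ and $2\le r\le d/2$. There is a regular copula with $M(\bx_S)=0$ for all $\bx$ and all $|S|\le r$, and
\[
\|M\|\ge c\exp\big(-8\,r^{1+\kappa}/d^{\kappa}\big).
\]
All its margins of dimension $2,\dots,r$ have second-order parameter $\rho+\rho'$.
\end{itemize}
\end{Theo}

For $0<\mu<1$, put
\[
r_*=d^{\gamma}\{\log(1/\mu)\}^{1-\gamma}.
\]

\begin{Coro}[Critical dimension of the margins]\label{co:margin}
Let $K\ge K_0$ and $e^{-d}\le\mu\le\mu_0$. Let $r_d$ be the smallest $r$ such that every copula in $\cP_d(\rho,\mu)$ has an $r$-dimensional margin on which $M\not\equiv0$. Then $cr_*\le r_d\le Cr_*$.
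\end{Coro}

\begin{Remark}
The proof of Theorem \ref{th:margin}(i) uses the remainder bound only at the points $\bx_S$, and uses $L(\one)\le K$ only through $L(\bx)\le K$. It therefore needs no bound on the extremal coefficient if the unit cube is replaced by $\{L\le1\}$.
\end{Remark}

\subsection{Fixed evaluation sets}\label{sect:sets}

A few points with full support, such as the diagonal, might reveal what the margins miss. This is not so in the worst case.

\begin{Theo}[Size of a universal evaluation set]\label{th:set}
Let $K\ge K_0$ and $e^{-d}\le\mu\le\mu_0$.
\begin{itemize}
\item[(i)] For every $\cX\subset[0,\infty)^d$ with $|\cX|\le\exp(cr_*)$, there is a regular copula in $\cP_d(\rho,\mu)$ with $M=0$ on $\cX$.
\item[(ii)] There is a set $\cX\subset[0,1]^d$ with $|\cX|\le\exp\{Cr_*\log(d/\mu)\}$ such that $\max_{\cX}|M|\ge\exp(-Cr_*)$ for every copula in $\cP_d(\rho,\mu)$.
\end{itemize}
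\end{Theo}

\begin{Remark}
The proof of (i) applies equally to any $\exp(cr_*)$ linear functionals of $M$ in place of point evaluations. Averaging $\hL_k$ against a fixed family of weight functions therefore does not avoid the bound.
\end{Remark}

We now recall the estimator of \citet{zou}. Fix $K'<K''<0$, $\eta\ge0$ and $0<a_\wedge<a_\vee<\infty$. Let $i$ range over $\{\lfloor ka\rfloor:a_\wedge\le a\le a_\vee\}$. The weights $w_{n,i}$ sum to one, and $kw_{n,\lfloor ka\rfloor}$ converges uniformly to a positive continuous function of $a$. For $\varrho\in[K',K'']$, set
\[
\RSS(\varrho;\bx)=\min_{b_0,b_1}\sum_iw_{n,i}\big[\hL_i(\bx)-b_0-b_1(i/k)^{-\varrho}\big]^2.
\]
The estimator $\hat\rho^{\mathrm{pen}}(\bx)$ minimizes $\RSS(\varrho;\bx)+\eta|\varrho|^{-1}\min_{\varrho'}\RSS(\varrho';\bx)$, and $\hat\rho^{\mathrm{pen,agg}}_{\cX}$ is its average over $\cX$.

\begin{Coro}[Inconsistency of the penalized estimator]\label{co:zou}
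Fix $d$, $\cX$ and a copula as constructed for Theorem \ref{th:set}(i). Suppose that each point of $\cX$ has at least two positive coordinates and that $\rho+\rho'\in[K',K'']$. Then, for every sequence $k\to\infty$ with $k/n\to0$ and every $\epsilon>0$,
\[
\liminf_{n\to\infty}\Prob\big(|\hat\rho^{\mathrm{pen,agg}}_{\cX}-(\rho+\rho')|<\epsilon\big)>0.
\]
If also $\sqrt k\,(n/k)^{\rho+\rho'}\to\infty$, this probability tends to one.
\end{Coro}

\begin{Remark}
With $\rho+\rho'$ plugged in for $\rho$, the dot estimator of \citet{fougeres} with tuning parameter $a$ multiplies the leading bias by $1+a^{s}-(1+a^{s+s'})^{s/(s+s')}>0$. The order of its bias is then that of $\hL_k$ wherever $M\neq0$.
\end{Remark}

\subsection{Data-driven evaluation points}\label{sect:data}

Let $\cQ_d$ be the union of the classes $\cP_d(\rho,\mu)$ over $\rho\in[K',K'']$. In this subsection $K',K'',\rho',K$ and $\mu>0$ are fixed, and constants may depend on them.

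\begin{Def}[Two-step estimator of $\rho$]
Take two disjoint subsamples of size $n_1=\lfloor n/2\rfloor$. Let $D^{(1)}_t$ and $D^{(2)}_t$ be the functions $\hL_{n_1/t}-\hL_{n_1/(2t)}$ computed from them. Given constants $x_0\in(0,1/2)$ and $t_0\ge1$, let $\hat\bx$ maximize $|D^{(1)}_{t_0}|$ over $[x_0,1/2]^d$, and set
\[
\hat\rho=\log_2\big|D^{(2)}_{2t_n}(\hat\bx)/D^{(2)}_{t_n}(\hat\bx)\big|,\qquad t_n=(n/\log n)^{1/(1+2|K'|+2s')}.
\]
If this expression is undefined, set $\hat\rho=K'$.
\end{Def}

The second step is a ratio estimator of the type introduced by \citet{fougeres}.

\begin{Theo}[Sample size]\label{th:data}
\leavevmode
\begin{itemize}
\item[(i)] Let $K$ be large enough, $\mu$ small enough, and $n\le d/20$. Even if the margins are known, every estimator $\tilde\rho$ satisfies
\[
\sup_{\cQ_d}\Prob\big(|\tilde\rho-\rho|\ge(K''-K')/2\big)\ge2/5.
\]
\item[(ii)] There are constants $x_0,t_0,C$ such that, as $n\to\infty$,
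\[
\sup_{d\le n/C}\ \sup_{\cQ_d}\Prob\big(|\hat\rho-\rho|>Ct_n^{\rho'}\big)\to0.
\]
\end{itemize}
\end{Theo}

\begin{Remark}
The attainable error thus falls from a constant to a negative power of $n$ while $n/d$ changes by a constant factor. The first step is an exhaustive search. We leave open whether it can be replaced by a polynomial-time procedure, and whether the logarithmic factor in Theorem \ref{th:set}(ii) is needed.
\end{Remark}

\appendix
\section{Technical Proofs}

We use the following case of the two-constants theorem; see, e.g., \citet{garnett}. Let $h$ be holomorphic in a disc of radius one, with $|h|\le A$. Suppose that $|h|\le Ae^{-r}$ on a radial segment of length $v_*<1$ that ends at the boundary. Then $|h|\le Ae^{-r\omega}$ at the center, where $\omega=\frac2\pi\arcsin\frac{v_*}{2-v_*}\ge v_*/\pi$ is the harmonic measure of the segment.

\begin{proof}[Proof of Theorem \ref{th:margin}(i)]
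For a function $A$ on $[0,1]^d$, define the polynomial
\[
\cG A(p)=\sum_Sp^{|S|}(1-p)^{d-|S|}A(\bx_S).
\]
For $p\in[0,1]$, this is the mean of $A(\bx_S)$ when each coordinate belongs to $S$ independently with probability $p$. Hence, with $J=\#\{j:U_1^{(j)}\le x_j/t\}$,
\[
\cG L_t(p)=t\,\Exp\big[1-(1-p)^J\big].
\]
This polynomial identity holds for all complex $p$. If $|1-p|\le1$, it gives $|\cG L_t(p)|\le2L_t(\bx)\le C$ by \eqref{eq:basic}. Letting $t\to\infty$ gives the same bound for $\cG L$.

Substitute $p=4z/(1+z)^2$, so that $1-p=\{(1-z)/(1+z)\}^2$. Put
\[
f(z)=\cG M(p),\qquad f_t(z)=t^s\,\cG(L_t-L)(p).
\]
Then $f(1)=M(\bx)$, and $f_t\to f$ pointwise on $\Re z\ge0$. Moreover,
\[
|f_t(z)|\le Ct^s\quad(\Re z\ge0),\qquad |f_t(z)-f(z)|\le Kt^{-s'}\quad(z>0).
\]
Apply Hadamard's three-lines theorem to $f_{2^j}-f_{2^{j-1}}$, in the variable $\log z$, on each of the two quadrants. With $\theta=2|\arg z|/\pi$, it yields
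\[
|f_{2^j}(z)-f_{2^{j-1}}(z)|\le C\,2^{-js'(1-\theta)}2^{js\theta}=C\,2^{-js'(1-\kappa\theta)}.
\]
Summing over $j\ge1$ and adding $f_1$, we obtain $|f(z)|\le C/(1-\kappa\theta)$ whenever $\kappa\theta<1$.

Now take $z=v^{1/\kappa}$ with $\Re v>0$. Then $1-\kappa\theta=1-2|\arg v|/\pi\ge(2/\pi)\Re v/|v|$. In the disc $|v-1|<1$ we have $\Re v>|v|^2/2$. Therefore $h(v)=vf(v^{1/\kappa})$ is holomorphic and bounded by $C$ in this disc.

Let $v_*=\{r/(32d)\}^\kappa$. For $0<v\le v_*$ we have $0<p\le r/(8d)$, so the random set $S$ has more than $r$ elements with probability at most $(edp/r)^r\le e^{-r}$. The hypothesis and \eqref{eq:basic} give $|h(v)|\le Ce^{-r}$ on this segment. The two-constants theorem now gives $|M(\bx)|=|h(1)|\le C\exp(-rv_*/\pi)$.
\end{proof}

The lower bounds are built from signed measures $\psi$ on $\{0,1\}^d$. A pattern $y\in\{0,1\}^d$ records which coordinates are extreme. Write $\|\psi\|_1=\sum_y|\psi(y)|$ and
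\[
H\psi(S)=\psi\{y:y_j=1\text{ for some }j\in S\},\qquad\|H\psi\|_\infty=\max_S|H\psi(S)|.
\]
Call $\psi$ \emph{balanced} if it has total mass zero and $\psi\{y_j=1\}=0$ for every $j$. In that case $\psi\{y_j=0\text{ for all }j\in S\}=-H\psi(S)$, so $\|H\psi\|_\infty$ is a norm on the finite-dimensional space of balanced measures. Define
\[
\|\psi\|_*=\inf\sum_l\max\big(u_l^{s}\|\psi_l\|_1,\ u_l^{-s'}\|H\psi_l\|_\infty\big).
\]
The infimum runs over countable decompositions $\psi=\sum_l\psi_l$ into balanced measures, and over levels $u_l\in(0,1]$. This is a version of the $J$-method norm of real interpolation \citep{bergh}. Clearly $\|H\psi\|_\infty\le\|\psi\|_*\le\|\psi\|_1$.

Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[1,(3/2)^{1/(1+s)}]$, with mean $\bar\xi$. Put $S_{u,\bx}=\{j:x_j\xi_j\ge u\}$.

\begin{Lemma}\label{le:copula}
Let $d\ge2$, and let $\psi$ be balanced with $0<\|\psi\|_*<1/2$. There is a regular copula that satisfies Assumption \ref{as:main} with $K=K_0$ and
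\begin{equation}\label{eq:M}
M(\bx)=\bar\xi^{-1}\,\Exp\int_0^\infty u^sH\psi(S_{u,\bx})\diff u.
\end{equation}
Moreover, $\|M\|\ge\|H\psi\|_\infty/\{3(1+s)\}$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{le:copula}]
Choose a decomposition for which the sum defining $\|\psi\|_*$ is at most $1/2$. Let $\chi=\frac14(\upsilon-\frac12\delta_{\bm0}-\frac12\delta_{\one})$, where $\upsilon$ is the uniform law on $\{0,1\}^d$. This measure is balanced, $\|\chi\|_1\le1/2$, and $H\chi(S)=\frac14(\frac12-2^{-|S|})$ for $S\ne\emptyset$.

The measure $\bar\pi=|\chi|+\sum_lu_l^s|\psi_l|$ has mass at most one. Let $\pi_0$ be the sum of $\bar\pi$ and the product of the Bernoulli laws with parameters $1-\bar\pi\{y_j=1\}$. For $0<u\le1$, define
\[
\pi_u=\pi_0+u^s\sum_{l:\,u_l\ge u}\psi_l+u^{s+s'}\chi.
\]
Then $\pi_u\ge0$, its mass is at most two, and $\pi_u\{y_j=1\}=1$ for all $j$. Also,
\begin{equation}\label{eq:expand}
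H\pi_u=H\pi_0+u^sH\psi+u^{s+s'}(H\chi+e_u),\qquad\|e_u\|_\infty\le\sum_{l:\,u_l<u}u_l^{-s'}\|H\psi_l\|_\infty.
\end{equation}
The last sum is at most $1/2$ and tends to zero with $u$.

Draw $(R,Y)$, independently of the $\xi_j$, with
\[
\Prob(R\in\mathrm du,\,Y=y)=\bar\xi^{-1}\pi_u(y)\diff u,\qquad0<u\le1/2,
\]
and put the remaining probability on $(\infty,\bm0)$. If $Y_j=1$ and $R/\xi_j\le1/4$, set $U^{(j)}=R/\xi_j$. Otherwise draw $U^{(j)}$ independently and uniformly from $(1/4,1)$. For $v\le1/4$ we have $\Prob(U^{(j)}\le v)=\Exp[v\xi_j]/\bar\xi=v$, so each $U^{(j)}$ is uniform. For $t\ge4\max_jx_j$, a change of variable gives
\begin{equation}\label{eq:Lt}
L_t(\bx)=\bar\xi^{-1}\,\Exp\int_0^{\max_jx_j\xi_j}H\pi_{u/t}(S_{u,\bx})\diff u.
\end{equation}

Insert \eqref{eq:expand}. This gives $L(\one)\le3$, formula \eqref{eq:M}, and the remainder bound of Assumption \ref{as:main} for $t\ge4$. It also gives the third-order limit
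\[
N(\bx)=\bar\xi^{-1}\,\Exp\int_0^\infty u^{s+s'}H\chi(S_{u,\bx})\diff u,
\]
which is positive when $\bx$ has two positive coordinates. For $1\le t\le4$, the remainder is at most $4+3+\|M\|\le8$, so Assumption \ref{as:main} holds for a suitable $K_0$.

The functions $L,M,N$ are finite linear combinations of the functions $\Exp(\max_iy_ix_i\xi_i)^q$, with $q=1$, $1+s$ and $1+s+s'$, respectively. If $y_j=1$ and $x_j>0$, the $j$th partial derivative of such a function is
\[
q\,x_j^{q-1}\,\Exp\big[\xi_j^q;\ x_j\xi_j>\max_{i\ne j}y_ix_i\xi_i\big].
\]
It is continuous on $\{x_j>0\}$ because ties have probability zero. For $q>1$ it extends continuously by zero to $x_j=0$. For $q=1$ the one-sided derivative at $x_j=0$ exists by convexity. This proves the required smoothness.

Finally, let $S$ maximize $|H\psi(S)|$ and take $\bx=\one_S$. Then $S_{u,\bx}=S$ for $u\le1$, and this range contributes $H\psi(S)/(1+s)$ to the integral in \eqref{eq:M}. By the choice of the law of $\xi_j$, the range $u>1$ contributes at most half as much in absolute value. Since $\bar\xi\le3/2$, the bound on $\|M\|$ follows.
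\end{proof}

\begin{Lemma}\label{le:blaschke}
For $1\le r\le m/2$, there is a balanced measure $\psi$ on $\{0,1\}^m$ with
\[
\|\psi\|_*\le\tfrac14,\qquad H\psi(S)=0\ \text{ for }|S|\le r,\qquad\|H\psi\|_\infty\ge c\exp(-8r^{1+\kappa}/m^\kappa).
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{le:blaschke}]
It suffices to obtain $\|\psi\|_*\le C$ and then rescale.

\emph{Step 1: a function with the required zeros.} Let $\Lambda=1+r^{1+\kappa}/m^\kappa$, $z_0=\Lambda^{1/\kappa}m$ and $\zeta_j=(j/z_0)^\kappa$. Then $\sum_{j\le r}\zeta_j\le1$. Define
\[
F(\zeta)=\frac{\zeta^4}{(1+\zeta)^5}\prod_{j=1}^r\frac{\zeta-\zeta_j}{\zeta+\zeta_j},\qquad\Phi(w)=F(e^{\kappa w}),\qquad\phi(z)=\Phi\big(\log(z/z_0)\big).
\]
We have $\phi(1)=\dots=\phi(r)=0$. Since $(1-x)/(1+x)\ge e^{-3x}$ on $[0,1/2]$,
\begin{equation}\label{eq:phim}
\phi(m)=\frac{\Lambda}{(1+\Lambda)^5}\prod_{j=1}^r\frac{1-(j/m)^\kappa}{1+(j/m)^\kappa}\ge e^{-8\Lambda}.
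\end{equation}

\emph{Step 2: Fourier decay, uniformly in $r$ and $m$.} Let $\Re\zeta\ge0$, $\zeta\neq0$ and $D=\zeta\,\mathrm d/\mathrm d\zeta$. The $j$th factor of the product has modulus at most one and equals $1-2\tau_j$, where $\tau_j=\zeta_j/(\zeta+\zeta_j)$. We have $|\tau_j|\le\min(1,\zeta_j/|\zeta|)$ and $D\tau_j=-\tau_j(1-\tau_j)$. So the first three $D$-derivatives of this factor are at most $C\zeta_j/|\zeta|$ in modulus. By Leibniz's rule and $\sum_j\zeta_j\le1$, the product and its first three $D$-derivatives are bounded by $C(1+|\zeta|^{-3})$. The prefactor $\zeta^4/(1+\zeta)^5$ and its first three $D$-derivatives are bounded by $C\min(|\zeta|^4,|\zeta|^{-1})$. Hence, with $b=\pi/(2\kappa)$,
\[
|\Phi^{(q)}(w)|\le Ce^{-\kappa|\Re w|},\qquad|\Im w|\le b,\quad0\le q\le3.
\]
Let $\widehat\Phi(\omega)=(2\pi)^{-1}\int\Phi(w)e^{i\omega w}\diff w$. Shift the contour to $\Im w=b\operatorname{sign}\omega$ and integrate by parts three times. Doing the same for $w\Phi(w)$, we obtain
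\begin{equation}\label{eq:decay}
|\widehat\Phi(\omega)|+|\widehat\Phi'(\omega)|\le C(1+|\omega|)^{-3}e^{-b|\omega|}.
\end{equation}

\emph{Step 3: each frequency band is a Laplace transform.} Fix a smooth function $\vartheta$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\vartheta(\cdot-l)=1$. Put $h_l=\widehat\Phi\,\vartheta(\cdot-l)$ and
\[
\Phi_l(w)=\int h_l(\omega)e^{-i\omega w}\diff\omega,\qquad G_l(v)=\int\frac{h_l(\omega)}{\Gamma(1+i\omega)}e^{i\omega v}\diff\omega,\qquad g_l=G_l'.
\]
These are Schwartz functions, $\sum_l\Phi_l=\Phi$ on the real line, and $\int g_l=0$. Integration by parts and Euler's integral for $\Gamma(1+i\omega)$ give
\begin{equation}\label{eq:laplace}
\int\exp(-e^{v+w})g_l(v)\diff v=\int e^{v+w}\exp(-e^{v+w})G_l(v)\diff v=\Phi_l(w).
\end{equation}
By Stirling's formula and Cauchy's estimate, $1/\Gamma(i\omega)$ and its derivative are bounded by $C(1+|\omega|)e^{\pi|\omega|/2}$. Now $g_l(v)=\int h_l(\omega)e^{i\omega v}/\Gamma(i\omega)\diff\omega$ and $\|g_l\|_{L^1}\le C(\|g_l\|_{L^2}+\|vg_l\|_{L^2})$. Plancherel's identity and \eqref{eq:decay} therefore give
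\begin{equation}\label{eq:pieces}
\|g_l\|_{L^1}\le\frac{Ce^{(\pi/2-b)|l|}}{(1+|l|)^2},\qquad\sup_{\mathbb R}|\Phi_l|\le\frac{Ce^{-b|l|}}{(1+|l|)^3}.
\end{equation}

\emph{Step 4: the measure.} Let $B_v$ be the law on $\{0,1\}^m$ with independent coordinates, each equal to zero with probability $\exp(-e^v/z_0)$. Write $\phi_l(z)=\Phi_l(\log(z/z_0))$ and set
\[
\psi_l=\int B_v\,g_l(v)\diff v+\phi_l(1)(\delta_{\one}-\delta_{\bm0}).
\]
This measure has mass zero. By \eqref{eq:laplace}, $H\psi_l(S)=\phi_l(1)-\phi_l(|S|)$ for $S\ne\emptyset$, so $\psi_l$ is balanced. Choose $u_l=\exp\{-\pi|l|/(2s+2s')\}$, so that $u_l^s=e^{-(\pi/2-b)|l|}$ and $u_l^{s'}=e^{-b|l|}$. By \eqref{eq:pieces}, the series $\psi=\sum_l\psi_l$ converges and $\|\psi\|_*\le C\sum_l(1+|l|)^{-2}$. As $\phi(1)=0$, we have $H\psi(S)=-\phi(|S|)$ for $S\neq\emptyset$. The lemma follows from Step 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:margin}(ii)]
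Apply Lemma \ref{le:copula} to the measure of Lemma \ref{le:blaschke} with $m=d$. If $\bx$ has at most $r$ positive coordinates, then $|S_{u,\bx}|\le r$ for all $u>0$, so $M(\bx)=0$ by \eqref{eq:M}. On each margin of dimension $2,\dots,r$, it follows that $t^{s+s'}(L_t-L)$ converges to the non-null function $N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:margin}]
We have $r_*^{1+\kappa}/d^\kappa=\log(1/\mu)$ and $\log(1/\mu)\le r_*\le d$. For $r=\lceil C_1r_*\rceil$ with $C_1$ large, either $r\ge d$ or the bound in Theorem \ref{th:margin}(i) is less than $\mu/2$. Hence $r_d\le r$. For $r=\lfloor c_1r_*\rfloor$, with $c_1$ small and then $\mu_0$ small, we have $2\le r\le d/2$, and the bound in Theorem \ref{th:margin}(ii) is at least $c\mu^{1/2}\ge\mu$. Hence $r_d>r$.
\end{proof}

We next hide each coordinate of a pattern in a block of twenty. Let $\Omega$ be the set of vectors in $\{0,1\}^{20}$ with exactly ten ones, and give $\Omega^m$ the uniform law. Fix $\sigma\in\{1,\dots,20\}^m$. Given $y\in\{0,1\}^m$, draw $z\in\Omega^m$ uniformly subject to $z_{i,\sigma_i}=y_i$ for all $i$. Let $\psi^\sigma$ be the image of $\psi$ under this Markov kernel.

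\begin{Lemma}\label{le:lift}
If $\psi$ is balanced, then so is $\psi^\sigma$, with $\|H\psi^\sigma\|_\infty=\|H\psi\|_\infty$ and $\|\psi^\sigma\|_*\le\|\psi\|_*$. If also $H\psi(S)=0$ for $|S|\le r$, then for uniformly distributed $\sigma$ and every $h\in L^2(\Omega^m)$,
\begin{equation}\label{eq:spectral}
\Exp_\sigma\Big(\int h\diff\psi^\sigma\Big)^2\le2^{-r-1}\|H\psi\|_\infty^2\|h\|_{L^2}^2.
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{le:lift}]
The probability that $z_{ij}=1$ is an affine function of $y_i$, so $\psi^\sigma$ is balanced. Clearly $\|\psi^\sigma\|_1\le\|\psi\|_1$.

Let $S$ be a set of coordinates of $z$, and let $S_i$ be its part in block $i$. Let $q_{i0}$ and $q_{i1}$ be the probabilities that $z$ vanishes on $S_i$, given $y_i=0$ and $y_i=1$. Given $y$, the probability that $z$ vanishes on $S$ is
\[
\prod_i\big\{q_{i1}+(q_{i0}-q_{i1})(1-y_i)\big\}.
\]
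We claim that $q_{i1}+|q_{i0}-q_{i1}|\le1$. This is clear if $q_{i0}\ge q_{i1}$. Otherwise $S_i$ is nonempty and does not contain $\sigma_i$. If it is a singleton, then $(q_{i0},q_{i1})=(9/19,10/19)$. If it is larger, then $q_{i1}<1/2$. The claim holds in both cases. Expanding the product writes $H\psi^\sigma(S)$ as a combination of values of $H\psi$ whose coefficients have absolute sum at most one. Thus $\|H\psi^\sigma\|_\infty\le\|H\psi\|_\infty$, and subsets of $\{(i,\sigma_i):i\le m\}$ give equality. Applying these bounds to each term of a decomposition gives $\|\psi^\sigma\|_*\le\|\psi\|_*$.

Put $\varepsilon_{ij}=1-2z_{ij}$. Given $y$, the density of $z$ is $\prod_i\{1+(1-2y_i)\varepsilon_{i,\sigma_i}\}$. Hence $\psi^\sigma$ has density
\[
\sum_T\widehat\psi(T)\prod_{i\in T}\varepsilon_{i,\sigma_i},\qquad\widehat\psi(T)=\sum_y\psi(y)\prod_{i\in T}(1-2y_i)=-\sum_{S\subset T}2^{|S|}(-1)^{|T\setminus S|}H\psi(S).
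\]
So $\widehat\psi(T)=0$ for $|T|\le r$, and $|\widehat\psi(T)|\le3^{|T|}\|H\psi\|_\infty$ for all $T$.

Within one block, the twenty functions $\varepsilon_{ij}$ have mean zero, variance one and pairwise covariance $-1/19$. Their Gram matrix has largest eigenvalue $20/19$. The map $A:g\mapsto(\langle g,\varepsilon_{ij}\rangle)_j$, from $L^2(\Omega)$ to $L^2$ of the uniform law on $\{1,\dots,20\}$, therefore has squared norm $1/19$. With the Hoeffding decomposition $h=\sum_Th_T$ over the blocks,
\[
\int h\diff\psi^\sigma=\sum_T\widehat\psi(T)\,(A^{\otimes T}h_T)(\sigma).
\]
The term indexed by $T$ depends only on $(\sigma_i)_{i\in T}$. It has mean zero in each of these variables, because $\sum_j\varepsilon_{ij}=0$. The terms are thus orthogonal, and the left side of \eqref{eq:spectral} is at most $\|H\psi\|_\infty^2\sum_{|T|>r}(9/19)^{|T|}\|h_T\|_{L^2}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:set}]
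(i) Let $m=\lfloor d/20\rfloor$ and $r=\lfloor c_1r_*\rfloor$. For $c_1$ small and then $\mu_0$ small, we have $2\le r\le m/2$, and the measure $\psi$ of Lemma \ref{le:blaschke} satisfies $\|H\psi\|_\infty\ge c\mu^{1/2}$. It suffices to treat $|\cX|\le2^{r-1}$. Embed $\Omega^m$ in $\{0,1\}^d$ by appending zeros.

For each $\bx$, the right side of \eqref{eq:M} is linear in the measure, so it is the integral of some $h_{\bx}\in L^2(\Omega^m)$. Project these functions, for $\bx\in\cX$, onto the orthogonal complement of the constants and the coordinates $z_{ij}$. This does not change their integrals against balanced measures. Let $V$ be the span of the projections.

Let $\nu^\sigma$ be the measure whose density is the orthogonal projection of the density of $\psi^\sigma$ onto $V$. It is balanced, and $\|\nu^\sigma\|_1$ is at most the $L^2$ norm of its density. Summing \eqref{eq:spectral} over an orthonormal basis of $V$ gives
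\[
\Exp_\sigma\|\nu^\sigma\|_1^2\le|\cX|\,2^{-r-1}\|H\psi\|_\infty^2\le\tfrac14\|H\psi\|_\infty^2.
\]
Choose $\sigma$ with $\|\nu^\sigma\|_1\le\frac12\|H\psi\|_\infty$, and put $\psi'=\psi^\sigma-\nu^\sigma$. By Lemma \ref{le:lift}, $\|\psi'\|_*\le\frac14+\frac18$ and $\|H\psi'\|_\infty\ge\frac12\|H\psi\|_\infty$. Also, $\int h_{\bx}\diff\psi'=0$ for $\bx\in\cX$. Lemma \ref{le:copula} turns $\psi'$ into a regular copula with $M=0$ on $\cX$ and $\|M\|\ge c\mu^{1/2}\ge\mu$.

(ii) The functions $L_t$ and $L$ are $1$-Lipschitz in each coordinate. Hence, for $t\ge1$ and $\bx,\bx'\in[0,1]^d$,
\[
|M(\bx)-M(\bx')|\le2t^s\sum_j|x_j-x_j'|+2Kt^{-s'}.
\]
Take $t=(8K/\mu)^{1/s'}$ and $Q=\lceil8dt^s/\mu\rceil$. Rounding a maximizer of $|M|$ gives $\bx\in\{0,1/Q,\dots,1\}^d$ with $|M(\bx)|\ge\mu/2$. Let $r=\min(d,\lceil C_1r_*\rceil)$, with $C_1$ from the proof of Corollary \ref{co:margin}. Let $\cX$ consist of the points of this grid with at most $r$ positive coordinates, so that $|\cX|\le(dQ+1)^r$. If $r=d$, then $\bx\in\cX$, and $\mu/2\ge\exp(-Cr_*)$. Otherwise Theorem \ref{th:margin}(i) gives a point $\bx_S\in\cX$ with $|M(\bx_S)|>e^{-r}$.
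\end{proof}

\begin{proof}[Proof of Corollary \ref{co:zou}]
Here constants may depend on all fixed quantities. Put $\tau=s+s'$.

The estimator $\hat\rho^{\mathrm{pen}}(\bx)$ is unchanged by a nonconstant affine transformation of the responses. Suppose that the transformed responses are uniformly within $\delta$ of $(i/k)^\tau$. Then $\RSS(-\tau;\bx)\le\delta^2$, so the penalized minimizer has $\RSS\le(1+\eta/\tau)\delta^2$. The weighted distance from $(i/k)^\tau$ to the span of $1$ and $(i/k)^{-\varrho}$ is thus at most $C\delta$ at the minimizer. This distance converges uniformly on $[K',K'']$ to a continuous function whose only zero is $\varrho=-\tau$. Hence $|\hat\rho^{\mathrm{pen}}(\bx)+\tau|<\epsilon$ if $\delta$ is small and $n$ is large.

For fixed $d$ and $T$, we have $\sup_{[0,T]^d}|\hL_k-L_{n/k}|=O_{\Prob}(k^{-1/2})$ uniformly over all copulas. This follows from the tightness of the uniform tail quantile process, the Lipschitz property of $L_t$, and the maximal inequality for VC classes \citep[Theorem 2.14.1]{vdv}, applied with an envelope set of probability at most $2dTk/n$.

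Let $P$ be the law constructed in Lemma \ref{le:copula}. For $\lambda\ge0$ and a large constant $T$, let $P_n$ be the law obtained on replacing $\pi_u$ by
\[
\pi_u+\lambda k^{-1/2}(nu/k)^\tau\chi\qquad\text{for }u\le Tk/n.
\]
As $u\to0$, we have $\pi_u\to\pi_0\ge|\chi|$. So $P_n$ is well defined for large $n$, and its chi-square divergence from $P$, computed on $(R,Y)$, is at most $C\lambda^2/n$. Under $P_n$, formula \eqref{eq:Lt} gives, uniformly in $i$ and $\bx\in\cX$,
\[
\hL_i(\bx)-L(\bx)=\big\{(k/n)^\tau+\lambda k^{-1/2}\big\}(i/k)^\tau N(\bx)+o\big((k/n)^\tau\big)+O_{\Prob}(k^{-1/2}).
\]
The last term is uniform in $\lambda$, and $N>0$ on $\cX$. For a large fixed $\lambda$, the event in the corollary therefore has probability at least $1/2$ under $P_n^{\otimes n}$ for large $n$. By the Cauchy--Schwarz inequality, its probability under $P^{\otimes n}$ is at least $\frac14e^{-C\lambda^2}$. If $\sqrt k(k/n)^\tau\to\infty$, the same expansion with $\lambda=0$ proves the last claim.
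\end{proof}

\begin{proof}[Proof of Theorem \ref{th:data}]
(i) Let $m=\lfloor d/4\rfloor\ge5n$. Label $2m$ coordinates as left coordinates $(i,e)$ and $2m$ others as right coordinates $(j,e')$, where $i,j\le m$ and $e,e'=\pm1$. For $\sigma,\sigma'\in\{\pm1\}^m$, let $\psi$ give mass $ee'\sigma_i\sigma_j'/(16m^2)$ to the pattern with ones at $(i,e)$ and $(j,e')$ only. This measure is balanced and $\|\psi\|_1=1/4$. The set $S$ of all coordinates $(i,\sigma_i)$ and $(j,\sigma_j')$ has $H\psi(S)=-1/16$.

Run the construction of Lemma \ref{le:copula} with the single level $u_1=1$, with $\chi=0$ and with $\xi_j\equiv1$. For $\rho\in\{K',K''\}$ it gives a copula in $\cQ_d$, because $|M(\one_S)|=1/\{16(1+s)\}$ and the remainder vanishes for $t\ge4$. The measure $\pi_0$ does not depend on $(\rho,\sigma,\sigma')$. It gives the same mass, at least $1/(16m^2)$, to all the patterns above.

Let $P_0$ be the law of $(R,Y)$ when $\pi_u\equiv\pi_0$. The likelihood ratio of one observation with respect to $P_0$ is $1+R^s\psi(Y)/\pi_0(Y)$ on these patterns and one elsewhere. For two choices of signs, the inner product of the likelihood ratios is $1+c'AB/m^2$, where $0\le c'\le1$ and $A,B$ are the inner products of the left and of the right sign vectors.

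Under the uniform prior on the signs, $A$ and $B$ are independent sums of $m$ Rademacher variables. The mixture likelihood ratio of $n$ observations thus has second moment at most
\[
\Exp\exp(nc'AB/m^2)\le\Exp\exp\{n^2A^2/(2m^3)\}\le(1-n^2/m^2)^{-1/2}<1.04.
\]
Each of the mixtures for $\rho=K'$ and $\rho=K''$ is within $1/10$ of $P_0^{\otimes n}$ in total variation. They are therefore within $1/5$ of each other. The data are a fixed randomization of the pairs $(R,Y)$, so (i) follows.

(ii) By homogeneity, $\sup_{[0,1/2]^d}|M|\ge2\mu_1$ for a constant $\mu_1>0$. Replacing $\bx$ by the coordinatewise maximum of $\bx$ and $x_0\one$ changes $L_t(\bx)$ by at most $L_t(x_0\one)\le Cx_0$, and the same holds for $L$. It therefore changes $M(\bx)$ by at most $Ct^sx_0+2Kt^{-s'}$. Taking $t$ large and then $x_0$ small, we get $\sup|M|\ge\mu_1$ on $[x_0,1/2]^d$.

Consider any of the five levels $t=t_0,2t_0,t_n,2t_n,4t_n$. Put $k=n_1/t$ and $\delta=C\sqrt{(\log n)/k}$, which tends to zero. All statements below hold with probability tending to one, uniformly over $d\le n$ and $\cQ_d$. By Bernstein's inequality and a union bound over at most $n^2$ order statistics,
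\[
\big|t\,U^{(j)}_{\lfloor kx\rfloor,n_1}/x-1\big|\le\delta\qquad\text{for all }j\text{ and }x\in[x_0,1/2].
\]
Hence $\hL_k(\bx)$ lies between the two quantities
\[
k^{-1}\#\{i:U_i^{(j)}\le(1\pm\delta)x_j/t\text{ for some }j\}.
\]
By Assumption \ref{as:main} and homogeneity, their means equal $L(\bx)+t^\rho M(\bx)+O(\delta+t^{\rho+\rho'})$.

The sets being counted are complements of orthants and have VC dimension $d$. The expected maximal deviation of their empirical probabilities is therefore at most $C\sqrt{d/n}$ \citep[Theorem 8.3.23]{vershynin}. Together with the bounded differences inequality, this gives
\[
\sup_{[x_0,1/2]^d}\Big|\frac{D^{(1)}_{t_0}}{(1-2^\rho)t_0^\rho}-M\Big|\le C\big(t_0^{-s'}+t_0^{1+s}\sqrt{d/n}\big)+o(1),
\]
where $C$ does not depend on $t_0$. Choose $t_0$ large, and then the lower bound on $n/d$ large, so that the right side is at most $\mu_1/4$. Then $|M(\hat\bx)|\ge\mu_1/2$.

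Given $\hat\bx$, the counts from the second subsample are binomial, and the two bounding quantities have variance at most $C/k$. Chebyshev's inequality gives, for $t=t_n$ and $t=2t_n$,
\[
D^{(2)}_t(\hat\bx)=(1-2^\rho)t^\rho\Big\{M(\hat\bx)+O\big(t^{-s'}+t^{s+1/2}\sqrt{(\log n)/n}\big)\Big\}.
\]
As $s\le|K'|$, the error term is $O(t_n^{-s'})$. Taking the ratio proves (ii).
\end{proof}

\end{document}
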